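# Fundamental limits for counting vanishingly weak correlated signals in two low-rank-plus-Gaussian-noise datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two real datasets that contain correlated Gaussian signals of bounded rank in white Gaussian noise of known variance, with dimensions proportional to the sample size $n$. Informative CCA counts the correlations among the components that exceed the PCA threshold. We determine what can be learned about the other components when strengths and correlations may vanish or merge at arbitrary rates.**

To each model we attach a finite list of moments, which are sums over walks that begin and end at informative components. For uniformly random loadings, two convergent sequences of models are mutually contiguous if and only if their moments differ by $O(n^{-1/2})$. We assume that in each limit no component lies exactly at the PCA threshold, and that the part uncoupled from the informative components is strictly below the joint detection threshold.

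When all weak components have a common amplitude scale $\varepsilon_n\to0$, we deduce an exact formula for the number of correlations that can be counted, and we attain it in polynomial time. For a generic model with $s\ge1$ informative components per dataset, the $j$-th correlation, $j>s$, can be counted if and only if $\varepsilon_n\gg n^{-1/(8\lceil\log_2(j/s)\rceil)}$.

***Index Terms*—Canonical correlation analysis, Contiguity, Detection limits, Random matrix theory**

## I. Introduction

A basic question about two datasets measured on the same samples is how many correlated signals they contain. Empirical canonical correlation analysis (CCA) answers it when samples are plentiful. It degenerates when the combined dimension exceeds the sample size [1], and at larger proportional sample sizes it misses every correlation below a constant threshold [2].

Asendorf and Nadakuditi [3] addressed this with informative CCA (ICCA). Their method keeps the singular vectors of each dataset that lie above the PCA phase transition and correlates only those. Its count is therefore at most the number of informative components in either dataset. This leaves open how many correlations the data themselves reveal.

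Later work located the point at which two datasets together first show a signal. For one component per dataset, Keup and Zdeborová [4] derived this threshold by message passing, and Li [5] reached it by counting cycles. Du, Hu and Lepsveridze [6] gave a parameter-free spectral method and a matching information-theoretic bound. Yang, Sen and Lu [7] treated several Wigner views with one spike each. Rossetti and Reeves [8] gave recovery conditions for message passing at higher rank with known parameters. These results concern detection against noise, or recovery of signal directions, at fixed parameter values. They do not give the strength at which a second or tenth correlation can be counted once a first signal is visible.

To answer that question one must compare two models that both contain signals. They may have different ranks and very different parameters, and each may be easy to distinguish from noise. We solve this comparison problem under the regularity condition stated in the abstract. Theorem V.2 shows that a single explicit distance between finitely many moments decides whether two sequences of models can be told apart. No restriction is placed on the rates at which the parameters converge.

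Counting then becomes a problem in linear algebra. Theorem V.3 solves it when the weak components share a scale $\varepsilon_n\to0$. The number of countable correlations is a staircase whose steps can occur only at $\varepsilon_n\asymp n^{-1/(4t)}$, $t=1,2,\dots$. For generic parameters with equally many informative components in the two datasets, the count doubles at every second step until it reaches the true rank. All of these steps lie polynomially far below the PCA threshold.

Several ideas that we use have earlier sources. Moment descriptions of statistical distance are known for finite Gaussian mixtures [9]. Kong and Valiant [10] estimate quadratic forms in powers of a covariance matrix without bias by using distinct samples in each factor. Reading a rank from a Hankel matrix goes back to Ho and Kalman [11]. Contiguity of subcritical spikes to noise in one dataset is due to Onatski, Moreira and Hallin [12]. Our linearization of the likelihood is related to the saddle point treatment of spherical integrals [13]. The main new step is a bound showing that the difference of two linearized log-likelihoods has a Lipschitz constant controlled by the moment distance, however degenerate the models are.

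Section II gives the data model, Section III the moments, and Section IV the estimator. Section V states the results and Section VI works out examples. Section VII concludes, and the Appendix contains the proofs.

## II. Setup

For $a\in\{x,y\}$ we observe the real $p_a\times n$ matrix
$$X_a=U_aS_a^T+Z_a. \tag{1}$$
Here $U_a$ is $p_a\times k_a$ with orthonormal columns, and $Z_a$ has independent $\mathcal N(0,1)$ entries. The rows of $S=[S_x\ S_y]$ are independent $\mathcal N(0,\Delta)$ vectors, where
$$\Delta=\begin{bmatrix}\Theta_x&K\\K^T&\Theta_y\end{bmatrix}\succeq0 .$$
The matrices $S,Z_x,Z_y$ are independent. This is the real version of the model in [3]. In bases with $\Theta_a=\operatorname{diag}((\theta_i^{(a)})^2)$ we have $K_{ij}=\theta^{(x)}_i\theta^{(y)}_j\rho_{ij}$, where the $\rho_{ij}$ are correlations. The number of correlated signals is
$$k(\Delta)=\operatorname{rank}K.$$

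We let $n\to\infty$ with $p_a/n\to c_a\in(0,\infty)$. The integers $k_x,k_y$ are fixed and $d=k_x+k_y$. Since $\Delta$ may be singular, they are only upper bounds on the signal ranks. We call $\Delta$ the *model*, and it may depend on $n$.

We write $\mathbb P_{n,\Delta}$ for the law of the data when $U_x,U_y$ are independent and uniformly distributed. Lower bounds refer to this law. The guarantees for our estimators hold for every choice of loadings.

Two sequences of laws are *mutually contiguous* if any sequence of events whose probability vanishes under one also has vanishing probability under the other. "With high probability" means with probability tending to one. The letter $C$ denotes constants that do not depend on $n$. We write $\Pi_a$ for the projection onto the coordinates of dataset $a$, both in $\mathbb R^d$ and in $\mathbb R^{p_x+p_y}$.

## III. Informative Moments and the Distance Between Models

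An eigenvector of $\Theta_a$ is *informative* if its eigenvalue exceeds $\sqrt{c_a}$, that is, if $\theta>c_a^{1/4}$. Let $J_a$ be a $k_a\times s_a$ matrix whose columns are an orthonormal basis of their span, and put $J=\operatorname{diag}(J_x,J_y)$. For a word $w=a_1\cdots a_\ell$ in the letters $x,y$, define
$$J_w=\Pi_{a_\ell}\Delta\cdots\Pi_{a_1}\Delta J,\qquad M_w=J^TJ_w, \tag{2}$$
with $J_\emptyset=J$. We call the $M_w$ the *informative moments*. When the $\Theta_a$ are diagonal, their entries are sums over walks between informative components, and $w$ prescribes the dataset visited at each step.

The *moment distance* between two models is
$$\delta(\Delta,\Delta')=\min_{Q\in O(s_x)\times O(s_y)}\ \max_{1\le|w|\le2d+1}\|M_w-Q^TM'_wQ\|. \tag{3}$$
We set $\delta=\infty$ if $(s_x,s_y)\ne(s'_x,s'_y)$. The same formula defines the distance from an estimated list of moments to a model. It satisfies the triangle inequality.

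Let $\mathcal V^0$ be the range of $J$, and put
$$\mathcal V^{\ell+1}=\mathcal V^\ell+\Pi_x\Delta\mathcal V^\ell+\Pi_y\Delta\mathcal V^\ell. \tag{4}$$
Each of these spaces splits as $\mathcal V^\ell=\mathcal V^\ell_x\oplus\mathcal V^\ell_y$. They stabilize within $d$ steps at a space $\mathcal V^\infty$ invariant under $\Delta,\Pi_x,\Pi_y$. The restriction of $\Delta$ to $(\mathcal V^\infty)^\perp$ is the *uncoupled part* of the model. For a model $\Sigma$ define
$$\Lambda(\Sigma)=\Big\|\sum_a c_a^{-1}A_a\otimes A_a\Big\|,\qquad A_a=\Sigma^{1/2}\Pi_a\Sigma^{1/2}. \tag{5}$$
This is a version of the operator in [8]. For one component per dataset, $\Lambda=1$ is the joint threshold of [4]–[6].

**Definition III.1.** A model is *regular* if no eigenvalue of $\Theta_a$ equals $\sqrt{c_a}$, for $a=x,y$, and its uncoupled part has $\Lambda<1$. A sequence $\Delta_n$ is *regular* if it converges to a regular model.

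The condition on $\Lambda$ holds automatically if $\mathcal V^\infty=\mathbb R^d$ in the limit, or if all uninformative strengths tend to zero.

Finally, let $H(\Delta)$ be the block matrix with blocks
$$H_{v,w}=J_v^T\,\Pi_x\Delta\Pi_y\,J_w,\qquad |v|,|w|\le d. \tag{6}$$
It factors through $K$, so its rank is at most $k(\Delta)$. Each entry is either identically zero or an entry of a moment that appears in (3).

## IV. Counting Correlated Signals from Informative Moments

### A. Estimating the moments

Fix a sequence $\omega_n\to\infty$ with $\omega_n\le\log n$. It may grow arbitrarily slowly. Put
$$\tau_n=\omega_n/\sqrt n,\qquad b=\lfloor n\,\omega_n^{-1/(d+1)}\rfloor .$$
Set aside $2d+1$ batches of $b$ samples. Let $\widehat\Delta_t$ be the joint sample covariance matrix of batch $t$ minus the identity.

Use the remaining $n_0=n-o(n)$ samples to form the sample covariance matrix of each dataset. Let $\widehat U_a$ collect its eigenvectors with eigenvalue above $(1+\sqrt{p_a/n_0})^2+n^{-1/3}$. This is the trimming step of ICCA. With $\widehat U=\operatorname{diag}(\widehat U_x,\widehat U_y)$, compute
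$$N_w=\widehat U^T\,\Pi_{a_\ell}\widehat\Delta_\ell\cdots\Pi_{a_1}\widehat\Delta_1\widehat U,\qquad 1\le|w|\le2d+1 .$$

We must correct for the imperfect alignment of $\widehat U$ with the loadings. Write $[\cdot]_a$ for the diagonal block of dataset $a$. Let $\widehat G$ be block diagonal, with block $a$ equal to the symmetric part of $[N_a]_a[N_{aa}]_a^{-1}[N_a]_a$. Our estimates are
$$\widehat M_w=\widehat G^{-1/2}N_w\widehat G^{-1/2}. \tag{7}$$
We set them to zero if an inverse or square root is undefined.

### B. The count

Form $\widehat H$ by substituting (7) for the moments in (6), and let
$$\widehat k=\#\{j:\sigma_j(\widehat H)>\tau_n\}. \tag{8}$$
The procedure requires only the bound $d$. For fixed $d$, its cost is dominated by two eigendecompositions and a bounded number of matrix-vector products.

An estimator can report a large count by guessing, so we compare only estimators that do not overcount.

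**Definition IV.1.** An estimator $\widetilde k$ is *conservative* if $\mathbb P_{n,\Delta_n}(\widetilde k>k(\Delta_n))\to0$ for every regular sequence. The $j$-th correlation is *countable* along $\Delta_n$ if some conservative estimator satisfies $\mathbb P_{n,\Delta_n}(\widetilde k\ge j)\to1$.

## V. Main Results

### A. When two models can be distinguished

**Theorem V.1.** *For every regular sequence $\Delta_n$ and all loadings, $\delta(\widehat M,\Delta_n)=o_P(\tau_n)$. With high probability,*
$$\#\{j:\sigma_j(H(\Delta_n))>2\tau_n\}\le\widehat k\le k(\Delta_n).$$

*Proof.* See Appendix. □

Our main theorem is the converse: no statistic can reliably separate models that these moments do not separate.

**Theorem V.2.** *Let $\Delta_n$ and $\Delta'_n$ be regular sequences, with possibly different limits, and let $\delta_n=\delta(\Delta_n,\Delta'_n)$.*

*(a) If $\sqrt n\,\delta_n=O(1)$, then $\mathbb P_{n,\Delta_n}$ and $\mathbb P_{n,\Delta'_n}$ are mutually contiguous.*

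*(b) If $\sqrt n\,\delta_n\to\infty$, then some test between them has both error probabilities tending to zero.*

*Hence the two laws are mutually contiguous if and only if $\sqrt n\,\delta_n=O(1)$.*

*Proof.* See Appendix. □

### B. Counting along arbitrary sequences

Let $\mathcal K$ be a compact set of regular models. Define
$$g_j(\Delta)=\inf\{\delta(\Delta,\Delta'):\Delta'\in\mathcal K,\ k(\Delta')<j\}.$$
Let $\check k$ be the least value of $k(\Delta')$ over the models $\Delta'\in\mathcal K$ with $\delta(\widehat M,\Delta')\le\tau_n$, and zero if there are none.

**Corollary V.1.** *Let $\Delta_n\in\mathcal K$. Then $\check k\le k(\Delta_n)$ with high probability. If $g_j(\Delta_n)>2\tau_n$ for all large $n$, then $\check k\ge j$ with high probability. If $g_j(\Delta_n)=O(n^{-1/2})$, then $\mathbb P_{n,\Delta_n}(\widetilde k\ge j)\to0$ for every estimator whose probability of overcounting vanishes uniformly on $\mathcal K$.*

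*Proof.* Pass to convergent subsequences. By Theorem V.1, with high probability $\Delta_n$ is among the models in the definition of $\check k$, and then all of them are within $2\tau_n$ of it. This gives the first two claims. For the third, choose $\Delta'_n\in\mathcal K$ with $k(\Delta'_n)<j$ at distance $O(n^{-1/2})$, and apply Theorem V.2(a) to the event $\{\widetilde k\ge j\}$. □

### C. The exact count for weak components

Fix a model $\Delta^\circ$ with diagonal $\Theta^\circ_x,\Theta^\circ_y$. Designate some components with $\theta>c_a^{1/4}$ as *strong* and all the others as *weak*. Multiply the weak amplitudes by $\varepsilon_n\to0$ and keep all correlations fixed. Thus
$$\Delta_n=D_n\Delta^\circ D_n, \tag{9}$$
where $D_n$ is diagonal, with entry $1$ on strong components and $\varepsilon_n$ on weak ones. This sequence is regular.

Run (4) with $\Delta^\circ$, starting from the span $\mathcal V^0$ of the strong components. Let $r_{i,j}$ be the rank of the bilinear form $K^\circ$ on $\mathcal V^i_x\times\mathcal V^j_y$. Define
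$$m_{2\ell}=r_{\ell,\ell},\qquad m_{2\ell+1}=r_{\ell+1,\ell}+r_{\ell,\ell+1}-r_{\ell,\ell}. \tag{10}$$
The first term $m_0$ is the number of correlations among informative components, which is the target of ICCA.

**Theorem V.3.** *For the sequence (9) and every integer $t\ge0$:*

*(a) If $\varepsilon_n^{2t}/\tau_n\to\infty$, then $\widehat k\ge m_t$ with high probability.*

*(b) If $\sqrt n\,\varepsilon_n^{2t+2}=O(1)$, then every conservative estimator is at most $m_t$ with high probability under $\mathbb P_{n,\Delta_n}$.*

*Consequently, if $t$ is the least index with $m_t\ge j$, the $j$-th correlation is countable if and only if $\sqrt n\,\varepsilon_n^{2t}\to\infty$. If there is no such index, it is not countable.*

*Proof.* See Appendix. □

In particular, let $\varepsilon_n=n^{-\alpha}$ with $t<1/(4\alpha)\le t+1$. Then $\widehat k=m_t$ with high probability under $\mathbb P_{n,\Delta_n}$, and no conservative estimator counts more.

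**Corollary V.2.** *Suppose that each dataset in (9) has $s\ge1$ strong components. For Lebesgue-almost every choice of amplitudes and correlations,*
$$m_{2\ell}=m_{2\ell+1}=\min(2^\ell s,\ k_x,\ k_y).$$
*For such a choice and $s<j\le\min(k_x,k_y)$, the $j$-th correlation is countable if and only if*
$$\varepsilon_n\,n^{1/(8\lceil\log_2(j/s)\rceil)}\to\infty .$$

*Proof.* See Appendix. □

## VI. Examples

### A. Generic correlations

Take eight components in each dataset, one of them strong, with generic parameters. ICCA finds at most one correlation. By Corollary V.2, the countable number rises to two above $\varepsilon_n=n^{-1/8}$, to four above $n^{-1/16}$, and to eight above $n^{-1/24}$.

### B. A chain

Let the nonzero correlations form a path that alternates between the datasets, with one strong component at an end. Then $\mathcal V^\ell$ is spanned by the first $\ell+1$ vertices. As long as the path continues, $m_{2\ell}=\lfloor(\ell+1)/2\rfloor$ and $m_{2\ell+1}=m_{2\ell+2}$.

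For a path with at least $2j$ vertices, the least index with $m_t\ge j$ is therefore $4j-3$. The threshold for the $j$-th correlation is $n^{-1/(16j-12)}$. The reciprocal of the exponent grows linearly in $j$ here, and only logarithmically for generic correlations.

### C. Unequal rates on a tree

Let $\Theta_x,\Theta_y$ be diagonal and let the nonzero correlations lie on a fixed tree, rooted at the only informative component. Every strength and correlation may now vary at its own rate. Obtain $\Delta'_n$ by deleting an edge $e$, and suppose that both sequences are regular. Let $e_1,\dots,e_h=e$ be the path from the root.

Every closed walk from the root that uses $e$ crosses each $e_i$ at least twice. Exactly one such walk has length $2h$. Hence $\delta(\Delta_n,\Delta'_n)\asymp\prod_iK_{e_i}^2$. By Theorem V.2, the presence of $e$ can be tested with vanishing error if and only if
$$n^{1/4}\prod_{i=1}^h|K_{e_i}|\to\infty .$$

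## VII. Conclusion

For regular sequences of models, the informative moments determine exactly which pairs can be reliably distinguished. This identifies the correlations that can be counted, and it gives an explicit staircase when the weak components share a scale. The singular vectors retained by ICCA suffice to reach these limits, provided that they are used as starting points for further products with the data.

The results are asymptotic, and we make no claim about the sample sizes at which the deeper steps become visible. We have not treated colored noise, components exactly at the PCA threshold, or uncoupled parts with $\Lambda\ge1$.

## Appendix

### Proof of Theorem V.1

*The informative vectors.* Fix one dataset, and choose coordinates in which $U_a$ spans the first $k_a$ axes and $\Theta_a$ is diagonal. We use the following consequence of the outlier and sticking estimates in [14]. Suppose that the eigenvalues of $\Theta_a$ converge to limits different from $\sqrt{c_a}$. Then with high probability $s_a$ sample eigenvalues stay a fixed distance above $(1+\sqrt{p_a/n_0})^2$, and the others exceed this edge by at most $O_P(n^{-1/2})$.

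Thus $\widehat U_a$ has $s_a$ columns with high probability, and every unit vector in its range has Rayleigh quotient a fixed distance above the edge. Apply the same fact after deleting the informative rows. It shows that unit vectors with no informative part have Rayleigh quotient at most the edge plus $o_P(1)$. The sample covariance has bounded norm. Hence the least singular value of $R_a=J_a^TU_a^T\widehat U_a$ is bounded below with high probability.

Let $X_s$ be the first $k_a$ rows of the data and $Z$ the other rows. Let $v$ be the first $k_a$ coordinates of a selected eigenvector, with eigenvalue $\lambda$. Eliminating the other coordinates gives
$$\lambda v=\frac1{n_0}X_s\Big(I-\frac{Z^TZ}{n_0\lambda}\Big)^{-1}X_s^Tv .$$
Expand the inverse in a power series. Given $Z$, the matrix $X_s(Z^TZ/n_0)^jX_s^T/n_0$ has mean proportional to $I+\Theta_a$, and its entries have standard deviation at most $C\|Z^TZ/n_0\|^j/\sqrt n$. The errors are summable, uniformly for $\lambda$ a fixed distance above $\|Z^TZ/n_0\|$. So for a scalar $\gamma\ge1$,
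$$\big(\gamma(I+\Theta_a)-\lambda I\big)v=O_P(n^{-1/2}).$$

Some informative coordinate of $v$ is bounded away from zero, so $\lambda/\gamma-1$ is within $O_P(n^{-1/2})$ of an informative eigenvalue. These eigenvalues are separated from the uninformative ones. The uninformative coordinates of $v$ are therefore $O_P(n^{-1/2})$. With $U=\operatorname{diag}(U_x,U_y)$ and $R=\operatorname{diag}(R_x,R_y)$, we obtain
$$U^T\widehat U=JR+O_P(n^{-1/2}). \tag{11}$$

*The batches.* The $\widehat\Delta_t$ are independent of each other and of $\widehat U$, and have mean $U\Delta_nU^T$. For unit vectors $u,v$,
$$\operatorname{Var}(u^T\widehat\Delta_tv)\le C/b,\qquad \mathbb E\|\widehat\Delta_tv\|^2\le Cn/b .$$
Replace the factors of $N_w$ by their means one at a time, from the left. Each replacement has mean square at most $Cb^{-1}(n/b)^{2d}=o(\tau_n^2)$ in each entry. Together with (11), this gives $N_w=R^TM_wR+o_P(\tau_n)$.

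The range of $J_a$ is invariant under $\Theta_a$. So $[M_{aa}]_a=[M_a]_a^2$, and this matrix has a bounded inverse. It follows that $\widehat G=R^TR+o_P(\tau_n)$. Hence
$$\widehat M_w=Q^TM_wQ+o_P(\tau_n),\qquad Q=R(R^TR)^{-1/2}\in O(s_x)\times O(s_y).$$
Changing $J$ to $JQ$ preserves the singular values of $H$. Weyl's inequality and $\operatorname{rank}H\le k$ finish the proof. □

### Lemmas needed to prove Theorem V.2

For a tuple of matrices $(A_i)$, write $A_w$ for the product along a word $w$. We use the Brauer–Nesbitt theorem in characteristic zero [15]: two tuples of real $r\times r$ matrices whose words all have equal traces have the same composition factors. Two consequences are needed.

- If all nonempty words have trace zero, the tuple is strictly upper triangular in some basis.
- If the traces agree with those of a tuple $V$ of symmetric matrices, then in some basis the tuple is block upper triangular, with block diagonal part similar to $V$. This holds because $V$ is a direct sum of irreducible tuples.

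The first lemma converts closeness of moments into a useful change of basis.

**Lemma A.1.** *Let $A_1,\dots,A_q$ be $r\times r$ matrices of norm at most $C_0$. Let $Y,Y'$ be $r\times s$ matrices with $\|Y'^TA_wY\|\le\delta$ for all $|w|<r$, where $\delta>0$. Then there is an invertible $T$ with*
$$\|TA_iT^{-1}\|\le C,\qquad\|TY\|\le C,\qquad\|Y'^TT^{-1}\|\le C\delta,$$
*where $C$ depends only on $r,q,s,C_0$. In particular, $\|Y'^TA_wY\|\le C^{|w|+2}\delta$ for every word.*

*Proof.* Let $y_j$ run over the columns of $Y$ together with a basis of $\mathbb R^r$. Scale that basis so that $\|Y'^TA_wy_j\|\le\delta$ for all $j$ and all $|w|<r$.

For small $\lambda\in(0,1)$, the vectors $\lambda^{|w|}A_wy_j$ span $\mathbb R^r$ and tend to zero as $|w|$ grows. Choose $r$ of them whose determinant has maximal absolute value, and let $T$ give coordinates in this basis. By Cramer's rule, every vector in the family has coordinates in $[-1,1]$. So $TY$ and $B_i=\lambda TA_iT^{-1}$ have entries in $[-1,1]$.

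We also have $|\operatorname{tr}B_w|\le r(\lambda C_0)^{|w|}$. Any limit of such tuples as $\lambda\to0$ is thus strictly triangular in some basis, and its words of length at least $r$ vanish. By compactness, there is a $\lambda$ depending only on $r,q,C_0$ for which $\|B_w\|<r^{-1/2}$ whenever $r\le|w|<2r$. The bound extends to all $|w|\ge r$ by splitting the word.

Such words produce vectors whose coordinate norm is less than one, so they produce no basis vector. Every basis vector therefore comes from a word shorter than $r$. Each column of $Y'^TT^{-1}$ then has norm at most $\delta$. □

The second lemma controls the Gaussian integral that will replace the likelihood. Let $\Sigma$ be a fixed model with diagonal blocks $\Sigma_{aa}$. Let $B_a$ consist of the rows of $\Sigma^{1/2}$ that belong to dataset $a$. Then $B_aB_a^T=\Sigma_{aa}$, and $B_a^TB_a$ is the matrix $A_a$ in (5). Put
$$\Phi_a=(c_aI+\Sigma_{aa})^{-1/2}B_a(I+\Sigma)^{-1/2},\qquad\Gamma_a=I+\Sigma_{aa}/c_a,\qquad\Gamma_0=I+\Sigma,$$
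$$\mathcal X=\frac1{\sqrt n}\begin{bmatrix}\Phi_x\otimes X_x\\ \Phi_y\otimes X_y\end{bmatrix},\qquad \mathcal H_\Sigma(X)=\begin{bmatrix}0&\mathcal X\\ \mathcal X^T&0\end{bmatrix}.$$
Related matrices are used as spectral estimators in [6], [7].

**Lemma A.2.** *Suppose that $\Lambda(\Sigma)<1$ and $\Lambda(\Sigma')<1$. Let $X_a=U_aB'_aG^T+Z_a+E_a$ with $\|E_a\|=o_P(\sqrt n)$, where $\sqrt{p_a}\,U_a$, $G$ and $Z_a$ are independent standard Gaussian matrices. Then for some $\kappa>0$, $\|\mathcal H_\Sigma(X)\|\le1-\kappa$ with high probability. Moreover, the normalized partial traces of the three diagonal blocks of $(I-\mathcal H_\Sigma(X))^{-1}$, taken over $\mathbb R^{p_x},\mathbb R^{p_y},\mathbb R^n$, converge in probability to $\Gamma_x,\Gamma_y,\Gamma_0$.*

*Proof.* We first treat the noise. Write $\mathcal H=\mathcal H_\Sigma(Z)=\sum_ig_iF_i$ with independent standard Gaussians $g_i$. Its free model is $\mathcal H_{\rm free}=L+L^*$, where $L=\sum_iF_i\otimes l_i$ and the $l_i$ are the creation operators on full Fock space.

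Let $\sigma^2=\|\mathbb E\mathcal H^2\|$, let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal H$, and let $N$ be its dimension. Bandeira, Boedihardjo and van Handel [16, Theorems 2.1 and 2.8] prove the following.

- With probability at least $1-e^{-u^2}$, every eigenvalue of $\mathcal H$ is within $C(\sqrt{v\sigma}(\log N)^{3/4}+vu)$ of the spectrum of $\mathcal H_{\rm free}$.
- For $\operatorname{Im}z>0$, the matrix $\mathbb E(z-\mathcal H)^{-1}$ differs in norm from the vacuum expectation of $(z-\mathcal H_{\rm free})^{-1}$ by at most $v^2\sigma^2(\operatorname{Im}z)^{-5}$.

Here $\sigma=O(1)$ and $v=O(n^{-1/2})$.

Let $\mathcal S(Q)=\mathbb E[\mathcal HQ\mathcal H]$. On matrices of the form $\operatorname{diag}(Q_x\otimes I,Q_y\otimes I,Q_0\otimes I)$, this map acts by
$$\mathcal S(Q)_a=\Phi_aQ_0\Phi_a^T,\qquad\mathcal S(Q)_0=\sum_a\frac{p_a}n\Phi_a^TQ_a\Phi_a .$$
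Let $\Gamma$ be the matrix of this form with blocks $\Gamma_x,\Gamma_y,\Gamma_0$. Substitution gives $\Gamma^{-1}+\mathcal S(\Gamma)=I+o(1)$. Since $L^*QL=\mathcal S(Q)$, we obtain a factorization of the kind used by Lehner [17]:
$$I-\mathcal H_{\rm free}=(I-\Gamma L)^*\,\Gamma^{-1}(I-\Gamma L)+o(1). \tag{12}$$

We have $\|(\Gamma L)^j\|^2=\|\Psi^j(I)\|$ with $\Psi(Q)=\mathcal S(\Gamma Q\Gamma)$. This map alternates between the block $Q_0$ and the blocks $Q_a$. Also
$$\Phi_a^T\Gamma_a\Phi_a=c_a^{-1}\Gamma_0^{-1/2}A_a\Gamma_0^{-1/2}. \tag{13}$$
So the limit of $\Psi^2$ on $Q_0$ is similar to $Q\mapsto\sum_ac_a^{-1}A_aQA_a$, whose spectral radius is $\Lambda(\Sigma)<1$. Thus $I-\Gamma L$ has a uniformly bounded inverse.

By (12), $I-\mathcal H_{\rm free}$ is bounded below by a positive constant. Since $L^*$ annihilates the vacuum, the vacuum expectation of $(I-\mathcal H_{\rm free})^{-1}$ is $\Gamma+o(1)$.

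The first cited result now bounds $I-\mathcal H$ below with high probability. Apply the second at $z=1+i\eta$. The Gaussian Poincaré inequality bounds the variance of a bilinear form of $(z-\mathcal H)^{-1}$ in unit vectors by $C/(n\eta^4)$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$u^T\big((I-\mathcal H)^{-1}-\Gamma\big)u'\to0\quad\text{in probability}, \tag{14}$$
uniformly over deterministic unit vectors $u,u'$. Averaging gives the partial traces for the noise.

Now add the signal. Its contribution to $\mathcal X$ is $Y_1Y_2^T$, where $Y_1$ stacks the matrices $\Phi_a\Gamma_0^{1/2}\otimes U_aB_a'$ and $Y_2=\Gamma_0^{-1/2}\otimes G/\sqrt n$. Put $Y=\operatorname{diag}(Y_1,Y_2)$, which is independent of $\mathcal H$. By (13) and (14),
$$Y^T(I-\mathcal H)^{-1}Y\to\operatorname{diag}(\mathcal C,I),\qquad\mathcal C=\sum_ac_a^{-1}A_a\otimes A'_a .$$

With $\tilde A_a=A_a/\sqrt{c_a}$ we have $\sum_{|w|=j}\|\tilde A_w\|_F^2\le d\,\Lambda(\Sigma)^j$. Expanding $\mathcal C^j$ and using the Cauchy–Schwarz inequality gives $\|\mathcal C\|^j\le d\,(\Lambda(\Sigma)\Lambda(\Sigma'))^{j/2}$ for every $j$. Hence $\|\mathcal C\|<1$, and
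$$I-\mathcal H_\Sigma(X)\succeq\big(1-\|\mathcal C\|^{1/2}-o_P(1)\big)(I-\mathcal H).$$
The spectrum of $\mathcal H_\Sigma(X)$ is symmetric, so this proves the norm bound. Both inverses are bounded. Perturbations of bounded rank or vanishing norm therefore leave the limiting partial traces unchanged. □

### Proof of Theorem V.2

For (b), choose $\omega_n\le\sqrt n\,\delta_n$, and accept $\Delta_n$ when $\delta(\widehat M,\Delta_n)<\tau_n/2$. Theorem V.1 and the triangle inequality show that both errors vanish. The same argument along a subsequence rules out contiguity whenever $\sqrt n\,\delta_n\ne O(1)$.

We prove (a). It is enough to find, within any subsequence, a further one along which the laws are mutually contiguous. We may therefore assume that bounded deterministic matrices of fixed size converge. We drop the index $n$ from $\Delta_n$, and primes refer to the second model.

*Step 1: Enlarging the informative subspace.* Absorb the minimizer in (3) into $J'$. Apply Lemma A.1 to the matrices $\Pi_a\Delta\oplus\Pi_a\Delta'$, with
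$$Y=\begin{bmatrix}J\\J'\end{bmatrix},\qquad Y'=\begin{bmatrix}J\\-J'\end{bmatrix}. \tag{15}$$
It shows that $M_w-M'_w=O(n^{-1/2})$ for every fixed word.

In the limit of the first model, choose a basis of $\mathcal V^\infty$ among the columns of the $J_w$, including all columns of $J$. Take the corresponding columns at finite $n$ in both models. Each lies in one dataset. The two Gram matrices differ by $O(n^{-1/2})$ and have an invertible limit. Orthonormalize each family with the inverse square root of its Gram matrix, and from now on call the results $J$ and $J'$.

For every fixed word, the moments (2) of these new matrices still differ by $O(n^{-1/2})$. Put $P=JJ^T$ and $P^\perp=I-P$. Then $P^\perp\Delta J\to0$. The Gram matrix of $P^\perp\Delta J$ is $J^T\Delta^2J-(J^T\Delta J)^2$, which is determined by moments. So $P'^\perp\Delta'J'\to0$ as well.

The limiting range of $J'$ is thus invariant. It contains the informative subspace and is generated from it, so it is the space $\mathcal V^\infty$ of the second limit. Consequently
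$$\Sigma=P^\perp\Delta P^\perp\quad\text{and}\quad\Sigma'=P'^\perp\Delta'P'^\perp$$
converge to the uncoupled parts $\Sigma_\infty,\Sigma'_\infty$. Both have $\Lambda<1$.

*Step 2: Conditioning.* Let $\xi$ be the matrix, with $n$ rows, of the coordinates of the data along the loadings $\operatorname{diag}(U_x,U_y)J$. Its rows are $\mathcal N(0,I+J^T\Delta J)$. The remaining coordinates have the form (1), with uniform loadings and dimensions reduced by a constant. We reuse the symbols $X_a,U_a,S_a,p_a$ for them.

The original data are obtained from $(\xi,X)$ by independent uniform rotations, in the same way for both models. It therefore suffices to compare the laws of $(\xi,X)$. Gaussian conditioning gives
$$S=\xi\beta^T+G\,\Omega^{1/2},$$
where $G$ is standard Gaussian and, on the range of $P^\perp$,
$$F=P^\perp\Delta P(I+P\Delta P)^{-1},\qquad\beta=FJ,\qquad\Omega=\Sigma-F\Delta P^\perp . \tag{16}$$
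Here $\beta\to0$ and $\Omega\to\Sigma_\infty$.

We may replace each $U_a$ by a matrix with independent $\mathcal N(0,1/p_a)$ entries. Indeed, such a matrix is within $O_P(n^{-1/2})$ of its polar factor, which is uniform. The signal then changes by $O_P(1)$ in Frobenius norm. Given the latent variables, the log-likelihood ratio of the two Gaussian shifts is tight under both laws. So the replacement yields a mutually contiguous law.

The two laws of $\xi$ are mutually contiguous, because their covariances are bounded below and differ by $O(n^{-1/2})$. It remains to compare the conditional laws $\mathbb P,\mathbb P'$ of $X$ for an arbitrary deterministic sequence with
$$\xi^T\xi=n(I+J^T\Delta J)+O(\sqrt n). \tag{17}$$
This condition is the same for both models. Mutual contiguity for all such sequences makes the conditional log-likelihood ratios uniformly tight for each bound in (17), and so gives joint contiguity.

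*Step 3: Tilting the latent variables.* Given $U$ and $G$, the density of $X$ relative to pure noise is
$$\exp\sum_a\Big(\langle X_a,U_aS_a^T\rangle-\tfrac12\langle U_a^TU_a,S_a^TS_a\rangle\Big). \tag{18}$$
We remove its quartic term by a tilt. For a small fixed $\eta>0$, define
$$\Xi=G^TG-nI,\qquad \mathcal E=\{\|\Xi\|_F\le\eta n,\ \|U_x\|\le2,\ \|U_y\|\le2\},$$
$$\Xi_a=S_a^TS_a-n\Sigma_{aa},\qquad\psi=\mathbf 1_{\mathcal E}\exp\Big(\tfrac12\sum_a\langle U_a^TU_a-I,\Xi_a\rangle\Big).$$
By (17), $\Xi_a=O_P(\sqrt n)$. Hence $\log\psi=O_P(1)$. We claim that for some $\lambda>1$,
$$\mathbb E\psi^\lambda\le C. \tag{19}$$

By (16), (17) and $\beta\to0$, the matrix $\Xi_a$ differs from block $a$ of $\Omega^{1/2}\Xi\,\Omega^{1/2}$ by at most $o(1)(\sqrt n+\|\xi^TG\|_F)$. In particular, $\|\Xi_a\|\le C\eta n$ when $\|\Xi\|_F\le\eta n$. For such $G$ and $\lambda\le2$, Gaussian integration gives
$$\mathbb E_U\,e^{\frac\lambda2\langle U_a^TU_a-I,\Xi_a\rangle}=e^{-\frac\lambda2\operatorname{tr}\Xi_a}\det\Big(I-\frac{\lambda\Xi_a}{p_a}\Big)^{-p_a/2}\le\exp\frac{(1+C\eta)\lambda^2\|\Xi_a\|_F^2}{4p_a}.$$
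By (5), the squared Frobenius norms of the diagonal blocks of $\Omega^{1/2}\Xi\,\Omega^{1/2}$, weighted by $c_a^{-1}$, sum to at most $\Lambda(\Omega)\|\Xi\|_F^2$. Fix $\rho\in(\Lambda(\Sigma_\infty),1)$. For $\lambda$ near one and $\eta$ small, we obtain
$$\mathbb E\psi^\lambda\le\mathbb E\Big[\mathbf 1_{\{\|\Xi\|_F\le\eta n\}}\exp\Big(\frac{\rho\|\Xi\|_F^2}{4n}+o(1)\Big(1+\frac{\|\xi^TG\|_F^2}n\Big)\Big)\Big].$$

Apply the Chernoff bound to $\langle\Xi,Q\rangle$, with $Q$ in an $\eta$-net of the symmetric matrices of Frobenius norm one. It gives
$$\mathbb P(\|\Xi\|_F\ge u\sqrt n)\le C_\eta e^{-(1-C\eta)u^2/4},\qquad 0\le u\le\eta\sqrt n .$$
Take $\eta$ so small that $1-C\eta>\rho$. The matrix $\xi^TG/\sqrt n$ is Gaussian, with bounded dimension and covariance. Hölder's inequality now proves (19).

Define the finite measure $\nu(B)=\mathbb E[\psi\mathbf 1_{\{X\in B\}}]$. By (19) and tightness of $\log\psi$, its mass is bounded above and below, and it is mutually contiguous with $\mathbb P$. Define $\nu'$ likewise. We must compare $\nu$ with $\nu'$.

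*Step 4: The tilted likelihood.* Without the indicator, the product of (18) and $\psi$ is a constant times
$$\exp\Big(\sum_a\Big(\langle X_a,U_aS_a^T\rangle-\frac n2\langle U_a^TU_a,\Sigma_{aa}\rangle\Big)-\frac12\|S\|_F^2\Big).$$
Multiply this by the Gaussian density of $(U,G)$. Let $q(X)$ be its integral. When the integral is finite, let $\gamma_X$ be the normalized law, which is Gaussian. The density of $\nu$ relative to noise is then a constant times $q(X)\gamma_X(\mathcal E)$.

Let $\mathcal G_0$ be the convex set on which
$$\|X_a\|\le C\sqrt n,\qquad\|\mathcal H_{\Sigma_\infty}(X)\|\le1-\kappa,\qquad\|\mathcal H_{\Sigma'_\infty}(X)\|\le1-\kappa .$$
By Lemma A.2, for suitable constants it has high probability under both $\mathbb P$ and $\mathbb P'$.

Use the variables $\sqrt n\,U_a(c_aI+(\Sigma_\infty)_{aa})^{1/2}$ and $G(I+\Sigma_\infty)^{1/2}$. For $X\in\mathcal G_0$, the precision matrix of $\gamma_X$ in these variables is $I-\mathcal H_{\Sigma_\infty}(X)+o(1)$. Its mean has norm $o(\sqrt n)$, because $\beta\to0$.

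The partial traces in Lemma A.2 show that the $\gamma_X$-means of $U_a^TU_a$ and $G^TG/n$ tend to the identity, for data from either model. The $\gamma_X$-variances of their entries are $O(1/n)$. Therefore
$$\mathcal G=\mathcal G_0\cap\{\gamma_X(\mathcal E)\ge\tfrac12,\ \gamma'_X(\mathcal E')\ge\tfrac12\}$$
has high probability under both laws. On this set,
$$\tfrac12e^{f}\le\frac{d\nu'}{d\nu}\le2e^{f},\qquad f=\log q'-\log q+\text{a constant depending on }n. \tag{20}$$

To compute $q$, put
$$W_a=\frac{X_a^TX_a}n,\qquad T_a=\Pi_a\Big(\frac{p_a}nI+\Pi_a\Sigma\Pi_a\Big)^{-1},\qquad\mathcal W=\sum_aT_a\otimes W_a,$$
$$\tilde\Omega=\Omega(I+\Omega)^{-1},\qquad\tilde\beta=(I+\Omega)^{-1}\beta,\qquad\mathcal L=I-\sum_a\tilde\Omega T_a\otimes W_a .$$
Integrating over $U$ gives a multiple of $\exp(\frac12\operatorname{vec}(S)^T\mathcal W\operatorname{vec}S)$. The factor $e^{-\|S\|_F^2/2}$ changes the mean of $S$ to $\xi\tilde\beta^T$ and its row covariance to $\tilde\Omega$. Up to an additive constant,
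$$\log q=-\tfrac12\log\det\mathcal L+\tfrac12\operatorname{vec}(\xi)^T\,\mathcal R(X)\operatorname{vec}\xi, \tag{21}$$
$$\mathcal R(X)=(\tilde\beta^T\otimes I)\,\mathcal W\mathcal L^{-1}(\tilde\beta\otimes I).$$
The formula is unchanged if $\Sigma$ and $\Omega$ are extended by zero to $\mathbb R^d$, as we now do.

*Step 5: The function $f$ is $C$-Lipschitz on $\mathcal G_0$ in Frobenius norm.* Put $V_a=\tilde\Omega^{1/2}T_a\tilde\Omega^{1/2}$. Up to an orthogonal change of basis and a zero block, its limit is $\Phi_a^T\Phi_a$, formed from $\Sigma_\infty$. So $I-\sum_aV_a\otimes W_a$ is uniformly positive definite on $\mathcal G_0$. It has the same determinant as $\mathcal L$. Its inverse has Frobenius norm $O(\sqrt n)$, while
$$\|W_a(X)-W_a(\bar X)\|_F\le Cn^{-1/2}\|X-\bar X\|_F. \tag{22}$$
Hence each determinant term in (21) is $C$-Lipschitz.

The quadratic terms need not be $C$-Lipschitz separately, and we use cancellation between them. Consider the generators
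$$\Pi_a\oplus\Pi_a,\qquad\Delta\oplus\Delta',\qquad P\oplus P',$$
with $Y,Y'$ as in (15). Since $P=JJ^T$, a word in these generators, placed between $Y'^T$ and $Y$, is a difference of corresponding products of moments. It is therefore $O(n^{-1/2})$. Lemma A.1 gives a basis of $\mathbb R^{2d}$, depending on $n$ but not on $X$, in which the generators and $Y$ are bounded and $Y'^T=O(n^{-1/2})$.

For each of $F,F^T,\Omega,\tilde\Omega,T_a$, take the direct sum with its primed version. These sums are built from the generators by sums, products, and inverses of matrices whose determinants are bounded away from zero. By Cramer's rule, they are bounded in the new basis. The same holds for the direct sum of $(I+\Omega)^{-1}$ with its primed version. In this basis we can thus write
$$\mathcal R(X)-\mathcal R'(X)=(\mathsf c\otimes I)\Big(\sum_a\mathsf T_a\otimes W_a\Big)\Big(I-\sum_a\mathsf A_a\otimes W_a\Big)^{-1}(\mathsf b\otimes I). \tag{23}$$
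Here $\mathsf b,\mathsf T_a,\mathsf A_a$ are bounded, $\|\mathsf c\|=O(n^{-1/2})$, and the tuple $(\mathsf A_a)$ is similar to $(\tilde\Omega T_a\oplus\tilde\Omega'T_a')$.

The change of basis may be badly conditioned, so the inverse in (23) needs its own bound. Pass to a subsequence along which $\mathsf A_a\to\mathsf A_a^\infty$. By cyclicity of the trace, this limit has the same word traces as the symmetric tuple $\lim(V_a\oplus V'_a)$. In a fixed basis it is therefore block upper triangular, with block diagonal part similar to that symmetric tuple.

In this fixed basis, $I-\sum_a\mathsf A_a^\infty\otimes W_a$ has at most $2d$ diagonal blocks. They have uniformly bounded inverses on $\mathcal G_0$, and the other blocks are bounded. Its inverse is thus uniformly bounded. For large $n$, so is the inverse in (23).

The resolvent identity and (22) now show that (23) changes in norm by at most $Cn^{-1}\|X-\bar X\|_F$ between $X$ and $\bar X$. Since $\|\xi\|_F^2=O(n)$, the claim follows.

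*Step 6: Concentration.* On $\mathcal E$, the data are a $C$-Lipschitz function of the standard Gaussian vector $(\sqrt{p_a}\,U_a,G,Z_a)_a$. So $f(X)$ is a $C$-Lipschitz function of this vector on $\mathcal E\cap\{X\in\mathcal G\}$. Extend it to the whole space with the same constant, and let $\mu$ be the mean of the extension.

Gaussian concentration, (19) and Hölder's inequality give, for every fixed real $u$,
$$\int_{\mathcal G}e^{u(f-\mu)}\,d\nu\le C_u .$$
Take $u=-1$. By the Cauchy–Schwarz inequality and (20),
$$\nu(\mathcal G)^2\le C\int_{\mathcal G}e^{f-\mu}\,d\nu\le Ce^{-\mu}\nu'(\mathcal G).$$
Both masses are bounded above and below, so $\mu\le C$. Taking $u=2$ then gives
$$\int_{\mathcal G}\Big(\frac{d\nu'}{d\nu}\Big)^2d\nu\le C .$$
If $\mathbb P(B_n)\to0$, then $\nu(B_n)\to0$, hence $\nu'(B_n\cap\mathcal G)\to0$, and hence $\mathbb P'(B_n)\to0$. Exchanging the models gives the reverse implication. □

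### Proof of Theorem V.3

Call $\mathcal V^0$ level $0$ and $\mathcal V^i\ominus\mathcal V^{i-1}$ level $i$. The projections $\Pi_a$ preserve levels, and $\Delta^\circ$ is block tridiagonal with respect to them. Write $\varepsilon=\varepsilon_n$. The block $(0,0)$ of $\Delta_n$ is fixed. The blocks $(0,1)$ and $(1,0)$ carry a factor $\varepsilon$, and all other blocks carry $\varepsilon^2$. For large $n$, the range of $J$ is $\mathcal V^0$.

*(a)* We claim that for $1\le i\le d$ and fixed $v\in\mathcal V^i$, the vector $\varepsilon^{2i-1}v$ is a combination, with bounded coefficients, of the columns of the $J_w$ with $|w|\le i$. This follows by induction from (4). At each step, apply $\Pi_a\Delta_n$ and subtract the component in $\mathcal V^0$, which is a bounded combination of the columns of $J$. The first step costs a factor $\varepsilon$, and each later step costs $\varepsilon^2$.

Multiplying $H(\Delta_n)$ on both sides by bounded matrices therefore produces the matrix with blocks $\varepsilon^{2(i+j)}K^\circ_{ij}$, indexed by levels. Write $K^\circ$ on the levels up to $\ell+1$ as
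$$\begin{bmatrix}A&B\\E&F\end{bmatrix},$$
where $A$ covers the levels up to $\ell$. A further multiplication by contractions gives
$$\sigma_j(H(\Delta_n))\ge C^{-1}\varepsilon^{4\ell}\,\sigma_j\begin{bmatrix}A&\varepsilon^2B\\ \varepsilon^2E&\varepsilon^4F\end{bmatrix}. \tag{24}$$
Since $A$ has rank $m_{2\ell}$, we get $\sigma_{m_t}(H)\ge\varepsilon^{2t}/C$ for $t=2\ell$.

For $t=2\ell+1$, apply row and column operations that are bounded and have bounded inverses. They replace $B$ by $B^\perp=(I-AA^+)B$ and $E$ by $E^\perp=E(I-A^+A)$, and leave a corner of size $O(\varepsilon^4)$. With the corner set to zero, the nonzero singular values are those of $A$, $\varepsilon^2B^\perp$ and $\varepsilon^2E^\perp$. Their number is
$$r_{\ell,\ell}+(r_{\ell,\ell+1}-r_{\ell,\ell})+(r_{\ell+1,\ell}-r_{\ell,\ell})=m_t .$$
By Weyl's inequality and (24), again $\sigma_{m_t}(H)\ge\varepsilon^{2t}/C$. Theorem V.1 proves (a), which is vacuous if $m_t=0$.

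*(b)* We construct a fixed model $\Delta^\bullet$ with $k(\Delta^\bullet)=m_t$ that agrees with $\Delta^\circ$ on all blocks $(i,j)$ with $i+j\le t$.

For $t=2\ell$, compress $\Delta^\circ$ to $\mathcal V^\ell$ and extend it by zero.

For $t=2\ell+1$, partition $K^\circ$ as above, but let the second block cover all levels beyond $\ell$. By tridiagonality, the ranks of $B^\perp$ and $E^\perp$ are unchanged. Replacing $F$ by $EA^+B$ gives a matrix of rank $m_t$. To preserve positivity, put $N=EA^+B-F$ and add to $\Delta^\circ$, on the levels beyond $\ell$, the matrix
$$\begin{bmatrix}\|N\|I&N\\N^T&\|N\|I\end{bmatrix}\succeq0 .$$

In both cases $\Delta'_n=D_n\Delta^\bullet D_n$ is regular and has $k(\Delta'_n)\le m_t$. For large $n$ it has the same informative subspace as $\Delta_n$.

Expand the moments as sums over walks on the levels. The two models differ only through walks that use a changed block. Before the first such use and after the last, a walk moves by at most one level per step. Moving in this way between level $0$ and level $i\ge1$ costs $O(\varepsilon^{2i-1})$.

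For $t=2\ell$, the walk must reach level $\ell+1$ and return, so its weight is $O(\varepsilon^{4\ell+2})$. For $t=2\ell+1$, it must also take a step within the levels beyond $\ell$, so its weight is $O(\varepsilon^{4\ell+4})$. In both cases
$$\delta(\Delta_n,\Delta'_n)=O(\varepsilon^{2t+2}).$$
Theorem V.2(a), applied to the event $\{\widetilde k>m_t\}$, proves (b).

For the final assertions, let $t$ be the least index with $m_t\ge j$. If $\sqrt n\,\varepsilon_n^{2t}\to\infty$, use (a) with $\omega_n$ growing slowly enough. Otherwise $t\ge1$, and (b) applies with index $t-1$ along a subsequence. If no such index exists, the compression to $\mathcal V^\infty$ has $k<j$ and is at distance zero, so Theorem V.2(a) applies again. □

### Proof of Corollary V.2

Put $k=\min(k_x,k_y)$. The strong subspaces are invariant under $\Theta_a^\circ$, so level $1$ has dimension at most $s$ in each dataset. After that, the dimension of a level in either dataset is at most the total dimension of the previous level. Hence $\dim\mathcal V_a^\ell\le2^\ell s$. It follows that $r_{\ell,\ell}$, $r_{\ell,\ell+1}$ and $r_{\ell+1,\ell}$ are all at most $\min(2^\ell s,k)$.

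It remains to show that $r_{\ell,\ell}$ attains this bound almost everywhere. This is the nonvanishing of some minor, which is a polynomial in $K^\circ$ and the diagonal entries of the $\Theta_a^\circ$. One real example suffices, and it need not satisfy any positivity constraint. The weak blocks of $\Theta_a^\circ$ may be arbitrary symmetric matrices, since orthogonal changes of basis diagonalize them.

Build a forest on $k$ vertices, level by level, from $s$ roots. Give each root one child by a red edge. Give every other vertex one red child and one blue child, until the vertices are exhausted. Let $\Theta_x^\circ=\Theta_y^\circ$ be the blue adjacency matrix, and let $K^\circ$ be $3I$ plus the red adjacency matrix. Pad with zeros if $k_x\ne k_y$.

By induction, $\mathcal V_x^\ell$ and $\mathcal V^\ell_y$ are both spanned by the $\min(2^\ell s,k)$ vertices of depth at most $\ell$. The red edges form disjoint paths, so the unpadded $K^\circ$ is positive definite. It therefore has full rank on this span.

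This proves the formula for $m_t$. The least index with $m_t\ge j$ is $2\lceil\log_2(j/s)\rceil$, and Theorem V.3 gives the threshold. □
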